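# Passivity Guarantees Point Convergence of Momentum-Based Methods on Tame Functions Exactly up to Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether passivity can replace the descent lemma in the convergence theory of tame optimization. The objective is subanalytic, its gradient lies in the sector $[0,L]$, and the hyperparameters satisfy the passivity condition of Moalemi and Forbes. The answer depends on the dimension. With at most three variables, the iterates always converge to a single stationary point, even if the gradient is not Lipschitz and the stationary points are not isolated. With four variables, a semialgebraic function with a Lipschitz gradient and a unique minimizer is constructed on which the iterates accumulate on an entire circle. Both results cover gradient descent, the heavy-ball method, and Nesterov's method.

## I. Introduction

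Let $f:\mathbb R^n\to\mathbb R$ be a $C^1$ objective with a minimizer $x^*$. It belongs to the class $\mathcal F_{0,L}$ if

$$\|\nabla f(x)\|^2\le L\langle \nabla f(x),x-x^*\rangle\quad\text{for all }x.\tag{1}$$

The methods of interest have the form

$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha u_k,\qquad y_k=x_k+\gamma(x_k-x_{k-1}),\qquad u_k=\nabla f(y_k),\tag{2}$$

with $\alpha>0$, $\beta\in[0,1)$, and $\gamma\ge0$. They include gradient descent (GD, $\beta=\gamma=0$), the heavy-ball method (HB, $\gamma=0$), and Nesterov's method (NAG, $\gamma=\beta$).

For a positive lower sector bound, the circle criterion gives global convergence of HB [2]. Moalemi and Forbes [1] treat $\mathcal F_{0,L}$. They find a feedthrough $D=D(\alpha,\beta,\gamma)$ that makes the linear part of (2) passive, and show that $u\in\ell_2$ when $D<1/L$. To obtain convergence of the iterates, they assume that there is only one stationary point and that the gradient stays away from zero at infinity.

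In nonconvex optimization, the usual substitute for uniqueness is tameness: the objective is assumed to be semialgebraic, analytic, or subanalytic. The Łojasiewicz inequality then gives convergence of bounded descent sequences [3], [4], including those of momentum methods [5], [6]. These results need a stepsize that is small relative to a Lipschitz constant of $\nabla f$. The sector bound supplies no such constant, and $f$ can increase along a run with $D<1/L$. The quantity that decreases is a storage function measuring distance to $x^*$.

It is therefore natural to ask whether tameness and passivity together force the iterates to converge. This paper shows that they do if and only if $n\le3$. In higher dimensions, convergence is also proved under a nonresonance condition on the Hessian.

Section II collects the background, and Section III develops the analysis and states the results. Section IV compares them with earlier work. Section V constructs the four-dimensional example, and Section VI concludes. The longer proofs are in the Appendix.

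## II. Preliminaries

### A. Notation

Throughout, $x^*=0$ and $t^+=\max\{t,0\}$. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The set of cluster points of $(x_k)$ is $\Omega$.

### B. Control Interpretation

Set

$$s=\frac{\alpha}{1-\beta},\qquad \nu=\beta-\gamma(1-\beta),\qquad d_k=x_k-x_{k-1},\qquad z_k=x_k+\frac{\beta}{1-\beta}d_k .$$

The controller in (2) splits into an integrator and a stable filter:

$$z_{k+1}=z_k-su_k,\qquad d_{k+1}=\beta d_k-\alpha u_k,\qquad y_k=z_k-\frac{\nu}{1-\beta}d_k.\tag{3}$$

Its impulse response $h_i=s(1-\nu\beta^{i-1})$, $i\ge1$, lies between $h_1=\alpha(1+\gamma)$ and $s$. Write $h=\min\{h_1,s\}$, and note that

$$y_{k+1}=y_k+\nu d_k-h_1u_k.\tag{4}$$

Let $\sigma=1$ if $\nu\ge0$ and $\sigma=-1$ otherwise. The feedthrough of [1] is

$$D=s\Big(\frac12+\frac{|\nu|}{1-\sigma\beta}\Big).$$

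### C. Tame Functions and the Puiseux Theorem

An objective is called *tame* if its graph is subanalytic. Semialgebraic and real-analytic objectives are tame. Only bounded pieces of the graph are used below, and for auxiliary sets and maps, tame means globally subanalytic.

Tame sets are closed under first-order definitions, admit tame selections, and split into finitely many analytic cells. Taking the closure preserves their dimension [7]. The following form of Pawłucki's theorem is also needed.

**Theorem 1 (Puiseux theorem with parameters [8]).** Let $U\subset\mathbb R^m$ be nonempty, open, and tame, and let finitely many bounded tame functions on $U\times(0,\eta_0)$ be given. There are an open ball $U'\subset U$ and an integer $N\ge1$ such that, for each given $g$, the function $g(\theta,\eta^N)$ has the following form for $\theta\in U'$ and small $\eta>0$. It is either identically zero, or $\eta^a$ times a nonvanishing function analytic near $U'\times\{0\}$, where $a\in\mathbb Z_{\ge0}$.

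## III. Analysis

### A. Consequences of Passivity

In this subsection, $f\in\mathcal F_{0,L}$ and $D<1/L$. Put $q_k=\langle u_k,y_k\rangle\ge\|u_k\|^2/L$. The first lemma is the passivity argument of [1] written with a storage function.

**Lemma 1.** The sequences $q_k$, $\|u_k\|^2$, and $\|d_k\|^2$ are summable, and $\|y_k\|$ has a limit $R$. The set $\Omega$ is a nonempty compact connected set of stationary points on the sphere of radius $R$.

*Proof.* Let $\mu=|\nu|/(2\alpha(1-\beta))$ and $S_k=\|z_k\|^2/(2s)+\mu\|d_k\|^2$. Expanding (3) gives

$$S_{k+1}-S_k=-q_k+D\|u_k\|^2-\mu\frac{1+\sigma\beta}{1-\sigma\beta}\|d_{k+1}-\sigma d_k\|^2\le-(1-DL)q_k.\tag{5}$$

Hence $q\in\ell_1$ and $u\in\ell_2$, and (3) gives $d\in\ell_2$. Since $S_k$ converges, so does $\|z_k\|$. The sequences $x_k,y_k,z_k$ are bounded, have vanishing increments, and differ by terms tending to zero. The remaining claims follow. ∎

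With momentum, $\|y_k\|$ need not be monotone and may fall below $R$. The next lemma controls both effects.

**Lemma 2.** Suppose $R>0$, and let $t_k=\|y_k\|-R$. Then $\sum_{k:\,t_k\le0}\|u_k\|<\infty$. For every $\kappa\in(0,1]$, the sequence $(t_k^+)^\kappa$ has bounded variation.

*Proof.* Let $e_k=q_k+\|d_k\|^2+|\langle d_k,y_k\rangle|$ and $E_k=\sum_{j\ge k}e_j$. By (3) and (4),

$$\|d_{k+1}\|^2\le\beta\|d_k\|^2+Cq_k,\qquad |\langle d_{k+1},y_{k+1}\rangle|\le\beta|\langle d_k,y_k\rangle|+C(q_k+\|d_k\|^2).$$

Summing gives $E_k\le C(e_k+\sum_{j\ge k}q_j)$. By (5), the last sum is at most $C(S_k-R^2/(2s))$. Moreover, $\|z_k\|^2$ and $\|y_{k+1}\|^2$ both equal $\|y_k\|^2+O(e_k)$. Thus, for some $C_0\ge1$ and all large $k$,

$$E_k\le C_0(e_k+t_k^+),\qquad |t_{k+1}-t_k|\le C_0e_k .$$

Call $k$ *fast* if $e_k\ge E_k/(4C_0^2)$. The nonincreasing sequence $E_k$ shrinks by a fixed factor at each fast index. Every positive power of $e_k$ is therefore summable over the fast indices. This bounds their contribution to both claims, because $\|u_k\|\le\sqrt{Le_k}$ and $|(t_{k+1}^+)^\kappa-(t_k^+)^\kappa|\le(C_0e_k)^\kappa$.

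At any other large index, $t_k\ge E_k/(2C_0)>0$ and $|t_{k+1}-t_k|\le t_k/2$. Hence

$$|t_{k+1}^\kappa-t_k^\kappa|\le Ce_kE_k^{\kappa-1}\le C(E_k^\kappa-E_{k+1}^\kappa),$$

which is summable. ∎

### B. Motion Near a Stationary Manifold

The next lemma bounds the gradient along a stationary manifold and gives a sign rule across it. Its proof uses the wing technique familiar from stratification theory.

**Lemma 3.** Let $U\subset\mathbb R^m$ be bounded, open, and tame. Let $F(\theta,w,t)$ be tame and $C^1$ near $U\times\{(0,0)\}$, with $F(\theta,0,0)=0$. For every $\theta_0\in U$ outside a tame set of dimension less than $m$, there is a $C$ such that, near $(\theta_0,0,0)$,

$$\|F_\theta\|\le C(|wF_w|+|tF_t|),\tag{6}$$

$$|wF_w|>C|tF_t|\ \Longrightarrow\ F\cdot wF_w>0.\tag{7}$$

*Proof.* The set of $\theta_0$ at which the claim fails is tame. Suppose it contains a ball. For each $\theta_0$ in that ball and each small $\epsilon>0$, tamely select a point $(\theta,w,t)$ within $\epsilon$ of $(\theta_0,0,0)$ that violates (6) or (7) with $C=1/\epsilon$.

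Apply Theorem 1, with $\epsilon=\eta^N$, to the coordinates of this point and to the value of $F$ there. Since $\theta=\theta_0$ at $\eta=0$, the pair $(\theta,\eta)$ can be used locally as the parameter.

Each $g\in\{w,t,F\}$, viewed as a function of $(\theta,\eta)$, vanishes at $\eta=0$. Hence $\partial_\theta g=O(|g|)$ and $\eta\partial_\eta g=(a_g+O(\eta))g$ for some $a_g\ge1$. The chain rule in $\eta$ and in $\theta$ now gives

$$(a_F+O(\eta))F=(a_w+O(\eta))\,wF_w+(a_t+O(\eta))\,tF_t,$$

$$\|F_\theta\|=O(|F|+|wF_w|+|tF_t|).$$

These imply (6) and (7) at the selected points with a fixed constant, which is a contradiction. ∎

The sign rule will place one scalar coordinate in *positive* feedback with the controller. The following lemma bounds the total input of such a loop.

**Lemma 4.** There is a Lipschitz function $\mathcal V:\mathbb R^2\to\mathbb R$ such that, whenever $\psi v\ge0$,

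$$\mathcal V(\psi+\nu\delta+h_1v,\ \beta\delta+\alpha v)\ge\mathcal V(\psi,\delta)+h|v|.$$

*Proof.* Denote the updated pair by $(\psi',\delta')$. If $\nu<0$, take $\mathcal V=|\psi|-|\nu||\delta|/(1-\beta)$. Then $|\psi'|\ge|\psi|+h_1|v|-|\nu||\delta|$ and $|\delta'|\le\beta|\delta|+\alpha|v|$. So $\mathcal V$ increases by at least $(h_1-s|\nu|)|v|=s|v|$.

If $\nu\ge0$, put $g=1/(1+\gamma)$ and $\bar\psi=\psi-\delta/g$, and take $\mathcal V=|\psi|-\nu|\bar\psi|$. The update reads

$$\psi'=(1+\nu g)\psi+h_1v-\nu g\bar\psi,\qquad \bar\psi'=g\psi+(1-g)\bar\psi .$$

By the triangle inequality, $\mathcal V$ increases by at least $h_1|v|$. ∎

### C. Main Convergence Results

The following three results are proved in Appendices A, B, and C, respectively.

**Theorem 2.** Let $n\le3$, let $f\in\mathcal F_{0,L}$ be tame, and suppose $D<1/L$. For every initialization, the iterates of (2) converge to a stationary point of $f$.

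The restriction on $n$ is sharp for every choice of hyperparameters.

**Theorem 3.** Let $n\ge4$ and $L>0$, and let $\mathcal K\subset(0,\infty)\times[0,1)\times[0,\infty)$ be compact. There is a semialgebraic $f\in\mathcal F_{0,L}$ with the following properties.

1. The gradient is globally Lipschitz, the minimizer is unique, and $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$.
2. For every $(\alpha,\beta,\gamma)\in\mathcal K$, some run of (2) with $x_{-1}=x_0$ is bounded, has $u\in\ell_2$, and has a circle as its set of cluster points.

A continuous Hessian excludes this behavior, except possibly at one resonant curvature.

**Proposition 1.** Let $n$ be arbitrary, let $f\in\mathcal F_{0,L}$ be tame, and suppose $D<1/L$. Suppose $f$ is $C^2$ near some $p\in\Omega$ and

$$\lambda^\flat=\frac{2(1+\beta)}{\alpha(1+2\gamma)}$$

is not an eigenvalue of $\nabla^2f(p)$. Then $x_k\to p$.

## IV. Discussion

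For GD, Theorem 2 applies to all $\alpha<2/L$. The descent arguments of [3], [4] require $\alpha<2/M$, where $M$ is a Lipschitz constant of the gradient. The ratio $M/L$ can be arbitrarily large, and $M$ need not exist. Indeed, (1) is preserved when $f$ is replaced by $\varphi\circ f$ for any $C^1$ function $\varphi$ with $0\le\varphi'\le1$. This operation can also make entire level sets stationary, in which case the uniqueness assumption of [1] fails too.

For HB and NAG, Theorem 2 applies on the full regions found in [1], namely

$$\alpha<\frac{2(1-\beta)^2}{L(1+\beta)}\qquad\text{and}\qquad\alpha<\frac{2(1-\beta)^2}{L(2\beta^2-\beta+1)}.$$

The HB result in [5] needs $\alpha<2(1-\beta)/M$. The closest result for the whole family (2) is that of Josz, Lai, and Li [6], who assume a locally Lipschitz gradient and a sufficiently small stepsize. They note that the standard argument fails for a bounded run whose stepsize is too large for the local Lipschitz constant. Theorem 3 shows that the conclusion itself can fail, even with square-summable gradients and the decreasing storage function (5).

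Without a Lipschitz gradient, Lai and Song [9] prove convergence of bounded subgradient sequences on tame functions for decreasing steps of order $1/k$. Theorem 2 concerns constant steps and allows momentum.

Earlier examples of nonconvergence arise in different settings. The smooth "Mexican hat" functions of [3], [10] are not tame. The example of Ríos-Zertuche [11] satisfies a Kurdyka–Łojasiewicz inequality, but is nonsmooth and uses vanishing steps. Kong's semialgebraic example [12] is driven by mini-batch noise. Along the HB cycles of [13], the gradient does not tend to zero.

## V. The Four-Dimensional Example

Write $x=(\xi_1,\xi_2)\in\mathbb C^2=\mathbb R^4$. Near the circle $\Gamma=\{|\xi_1|=1,\ \xi_2=0\}$, use the coordinates

$$r=\|x\|,\qquad\theta=\arg\xi_1,\qquad\rho e^{\mathrm i\phi}=\xi_2/\xi_1 .$$

The vectors $\nabla r,\nabla\rho,\nabla\phi$ are mutually orthogonal, $\nabla\theta$ is orthogonal to $\nabla r$ and $\nabla\rho$, and

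$$\|\nabla\rho\|=\rho\|\nabla\phi\|=\frac{1+\rho^2}{r},\qquad\langle\nabla\theta,\nabla\phi\rangle=-|\xi_1|^{-2}.\tag{8}$$

The objective will not depend on $\theta$. In the variable $\phi$, it is a descending circular ramp whose ends are joined by a narrow wall. A dip in front of the wall throws suitable iterates over it, back to the top of the ramp.

By the last identity in (8), a lap at radius $\rho$ moves $\theta$ by order $\rho^2$. This is the classical holonomy of the Hopf fibration, also known as a geometric phase [14]. The same lap contributes only $O(\rho^6)$ to $\sum\|u_k\|^2$. Lap $j$ will have $\rho^2\asymp1/j$, so the total drift diverges while the total dissipation stays finite.

Choose constants $J_0$ and $\tau$ such that $J_0\ge4s/h$ and $s\tau\ge J_0+2$ throughout $\mathcal K$. Put $\Lambda=J_0+1\ge5$. Where $\cos\phi>0$, define

$$\zeta=\Lambda+\rho^{-2}\sin\phi ,$$

and call the region $0<\zeta<3$ the *gate*. Three profiles are used.

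- The dip $B(\zeta)$ is the quadratic B-spline. It equals $\zeta^2/2$ on $[0,1]$, $3/4-(\zeta-3/2)^2$ on $[1,2]$, and $(3-\zeta)^2/2$ on $[2,3]$. Outside the gate, $B=0$.
- The cutoff $\chi(\zeta)$ is a $C^2$ piecewise polynomial that vanishes near $\zeta=3/2$ and equals $1$ outside the region $1<\zeta<2$.
- The ramp is $P(\phi)=\sin((\phi-\pi)/4)$. The branch of $\phi$ is cut along $\zeta=3/2$, so it runs from approximately $0$ to approximately $2\pi$.

For small $\rho>0$, set

$$G_0=-\rho^6(\chi P+\tau B),\qquad Q=\rho^6B+\rho^{10},\qquad G=G_0+K(r-1)Q,$$

and set $G=0$ where $\rho=0$. Let $\Delta$ be the distance to $\Gamma$. Let $\chi_0$ be a $C^2$ piecewise polynomial equal to $1$ on $[0,3]$ and $0$ on $[4,\infty)$. The objective is

$$f=f_0+\chi_0(\Delta/\epsilon)\,G,\qquad f_0=\tfrac L4\big(g_1(|\xi_1|)+g_2(|\xi_2|)+g_3(r)\big),\tag{9}$$

where $g_i(0)=0$ and

$$g_1'(t)=\min\{t,(|t-1|-\epsilon)^+\},\qquad g_2'(t)=(t-\epsilon)^+,\qquad g_3'(t)=\min\{t,(\tfrac12-t)^+\}.$$

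On $\{\Delta\le\epsilon\}$, the function $f$ equals $G$ plus a constant.

**Lemma 5.** If $K$ is large and then $\epsilon$ is small, the function (9) is semialgebraic, belongs to $\mathcal F_{0,L}$, and has property 1 of Theorem 3.

*Proof.* The functions $r,\rho,\cos\phi,\sin\phi$ are semialgebraic. So is $P$, which is the imaginary part of a branch of $(-e^{\mathrm i\phi})^{1/4}$. Hence $f$ is semialgebraic.

Since $\nabla\zeta=O(\rho^{-3})$ and $\nabla^2\zeta=O(\rho^{-4})$, one has $G=O(\rho^6)$, $\nabla G=O(\rho^3)$, and $\nabla^2G=O(1)$ almost everywhere. The $g_i'$ are Lipschitz and vanish at zero. Thus $\nabla f$ is globally Lipschitz.

Next, $B'^2\le2B$, and $B\ge1/2$ wherever $\chi'\ne0$. It follows that $\|\nabla G_0\|^2+\|\nabla Q\|^2\le C_1Q$ near $\Gamma$, with $C_1$ independent of $K$. Both $G_0$ and $Q$ are constant along rays. Therefore, wherever $K|r-1|\le1$ and $K^2Q\le1$,

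$$\langle\nabla G,x\rangle=KrQ,\qquad\|\nabla G\|^2=K^2Q^2+\|\nabla G_0+K(r-1)\nabla Q\|^2\le(2C_1+1)Q .$$

Take $K=4(2C_1+1)/L$. For small $\epsilon$, the function $G$ satisfies (1) with constant $L/2$ on $\{\Delta\le4\epsilon\}$. Since $0\le g_i'(t)\le t$, the function $f_0$ satisfies (1) with constant $L/2$ everywhere. This proves (1) for $f$ outside the shell $3\epsilon\le\Delta\le4\epsilon$.

In that shell, $\big||\xi_1|-1\big|\ge2\epsilon$ or $|\xi_2|\ge2\epsilon$, so $\langle\nabla f_0,x\rangle\ge c\epsilon^2$. Also, $\nabla(f-f_0)=O(\epsilon^3)$. Hence

$$L\langle\nabla f,x\rangle-\|\nabla f\|^2\ge\tfrac L2\langle\nabla f_0,x\rangle-O(\epsilon^3)>0 .$$

By (1), $f$ is nondecreasing along rays, and it is strictly increasing along them near the origin. The origin is therefore the unique minimizer. The growth of the gradient follows from the formulas for $g_1'$ and $g_2'$. ∎

## VI. Closing Remarks

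Passivity confines the cluster set to a sphere and controls the radial motion. In three dimensions, this leaves one free direction across a stationary curve, and the sign rule prevents oscillation in that direction from producing drift along the curve. In four dimensions there are two free directions, so the iterates can enclose area and drift forever.

Two questions remain open here. The initial point in Theorem 3 is obtained from nested intervals, and it is not shown that nonconvergent initializations can have positive measure. For tame $C^2$ objectives with $n\ge4$, Proposition 1 leaves the case in which $\lambda^\flat$ is a Hessian eigenvalue at every cluster point.

## Appendix

### A. Proof of Theorem 2

By adding variables on which $f$ does not depend, assume $n=3$. Suppose $\Omega$ is not a single point. Then $R>0$. Decompose the stationary points on the sphere of radius $R$ into finitely many analytic cells. The function $f$ is constant on each cell.

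**Step 1: Reduction to an arc.** Near a two-dimensional cell, use $t=\|x\|-R$ and a chart $\theta$ of the radial projection. Apply Lemma 3 to $f$ minus its value on the cell, with $w$ a dummy variable. Near every point $p$ of the cell outside a set of dimension at most one, (6) gives $\|\nabla f(x)\|\le C\langle\nabla f(x),x\rangle$.

Thus $\|u_k\|\le Cq_k$ whenever $y_k$ is near $p$. By (3) and (4), a visit to this neighborhood that starts at time $a$ has length $O(\|d_a\|+\sum_{k\ge a}q_k)$, which tends to zero as $a\to\infty$. If $p$ were in $\Omega$, the iterates would converge to $p$.

Hence $\Omega$ lies in a compact tame set of dimension at most one. Being connected and not a point, it contains an analytic arc $\mathbf a(\theta)$ near which it has no other points. This arc is shortened freely below.

**Step 2: Coordinates and a sign rule.** Let $\mathbf n(\theta)$ be a unit normal to $\mathbf a(\theta)$ and $\mathbf a'(\theta)$. The formula

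$$x=(R+t)\big(\sqrt{1-w^2}\,\mathbf a(\theta)/R+w\,\mathbf n(\theta)\big)$$

defines orthogonal analytic coordinates. Let $F(\theta,w,t)$ be $f$ minus its value on the arc. By (1), $F_t\ge0$. By Lemma 3, (6) and (7) may be assumed.

On the side $w>0$, there are $\kappa\in(0,1]$ and an analytic function $\omega(\theta,\eta)$, with $\omega(\theta,0)$ constant, such that

$$F(\theta,w,t)\,\big(w^2-\omega(\theta,t^\kappa)\big)\le0\quad\text{for small }w,t>0.\tag{10}$$

To see this, fix a small $\bar t>0$ and define

$$T(\theta,w)=\sup\big(\{0\}\cup\{t\in(0,\bar t\,]:F(\theta,w,t)<0\}\big).$$

Since $F_t\ge0$, for $t\in(0,\bar t\,]$ the inequality $F<0$ implies $t\le T$, and $F>0$ implies $t\ge T$. Theorem 1 leaves three cases.

- If $T\equiv0$, take $\omega=1$ and $\kappa=1$.
- If $T$ is bounded away from zero, take $\omega=0$ and $\kappa=1$.
- Otherwise, $T(\theta,\eta^N)=\eta^jU(\theta,\eta)$ with $j\ge1$ and $U>0$ analytic. Solve $\eta U^{1/j}=t^{1/j}$ for $\eta$ as an analytic function of $(\theta,t^{1/j})$. Take $\omega=\eta^{2N}$ and $\kappa=1/j$. Then $T-t$ and $w^2-\omega$ have the same sign.

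This proves (10). The side $w<0$ is treated in the same way, with its own $\omega$ and $\kappa$.

**Step 3: Excursions.** Choose a point $p$ of the arc and a small closed coordinate box around it, not containing all of $\Omega$, in which these estimates hold. There are time intervals $[a,b]$ with $a\to\infty$ such that $y_a\to p$, the points $y_a,\dots,y_b$ lie in the box, and $y_{b+1}$ does not.

Let $(\theta_k,w_k,t_k)$ be the coordinates of $y_k$. On these intervals, $w_k$, $t_k$, and the increments of $y_k$ tend to zero uniformly. Therefore

$$\Theta:=\sum|\theta_{k+1}-\theta_k|\ge c>0.\tag{11}$$

Here and below, sums run over $a\le k<b$, and $o(1)$ refers to $a\to\infty$.

By Lemmas 1 and 2, $\epsilon_k=\|d_k\|^2+q_k+\|u_k\|\mathbf 1_{\{t_k\le0\}}$ is summable. For a function $\Psi$ with Lipschitz gradient near the box, put $\delta_k=\langle\nabla\Psi(y_k),d_k\rangle$ and $v_k=-\langle\nabla\Psi(y_k),u_k\rangle$. Equations (3) and (4) give

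$$\Psi(y_{k+1})-\Psi(y_k)=\nu\delta_k+h_1v_k+O(\epsilon_k),\qquad\delta_{k+1}=\beta\delta_k+\alpha v_k+O(\epsilon_k).\tag{12}$$

For $\Psi=\theta$, orthogonality gives $v_k=-\|\nabla\theta\|^2F_\theta(y_k)$. Also, $F_t(y_k)=q_k/\|y_k\|$. Since $\beta<1$, (6) and (12) yield

$$\Theta\le C\sum|w_kF_w(y_k)|+o(1).\tag{13}$$

**Step 4: The transverse sum.** Now take $\Psi=(w^+)^2$, so that $v_k=-2\|\nabla w\|^2w_k^+F_w(y_k)$. Set

$$\omega_k=\omega\big(\theta_k,(t_k^+)^\kappa\big),\qquad\psi_k=(w_k^+)^2-\omega_k .$$

If $w_k,t_k>0$ and the premise of (7) holds, then $v_k$ and $F$ have opposite signs, and (10) gives $v_k\psi_k\ge0$. At every other index, $v_k=O(\epsilon_k)$, so it can be moved into the error terms of (12). Lemma 4 therefore gives

$$h\sum|v_k|\le\mathcal V(\psi_b,\delta_b)-\mathcal V(\psi_a,\delta_a)+C\sum|\omega_{k+1}-\omega_k|+o(1).$$

The two endpoint terms have the same limit, because $\delta_k\to0$ and $\omega(\theta,0)$ is constant. The latter fact also gives $\partial_\theta\omega(\theta,\eta)=O(\eta)$. By Lemma 2, the sum on the right is then at most $o(1)\Theta+o(1)$.

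The same estimate holds on the side $w<0$. Substituting both into (13) gives $\Theta\le o(1)\Theta+o(1)$, which contradicts (11). ∎

### B. Proof of Theorem 3

It suffices to treat $n=4$, since further variables $x'$ can be included through the term $L\|x'\|^2/2$. Fix $f$ from Lemma 5 and hyperparameters in $\mathcal K$. Write $Y=r/\rho^2$.

Let $\delta\ll\epsilon$ be small. The state at time $k$ is a *launch state* if $\cos\phi(z_k)>0$ and, with $\varrho=\rho(z_k)$ and $J=\zeta(z_k)$,

$$0<\varrho\le\delta,\quad|r(z_k)-1|\le\delta,\quad J\in[J_0,J_0+1],\quad\zeta(y_k)\ge\tfrac72,\quad\|d_k\|\le\varrho^{5/2}.$$

Below, constants depend only on $f$ and the hyperparameters. The notation $o(1)$ refers to $\delta\to0$, uniformly over launch states.

Starting from a launch state, continue $\phi$ along the run from its value near $0$, and continue $\theta$ likewise. Set

$$\hat\zeta=\Lambda+\rho^{-2}\sin\big(\max\{\phi,3\pi/2\}\big).$$

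This continuous function is negative until the gate is reached again, and it equals $\zeta$ near $\phi=2\pi$. Let $l$ be the first time after $k$ with $\hat\zeta(y_l)\ge0$.

**Lemma 6 (Ramp).** The time $l$ is finite, $l-k\asymp\varrho^{-4}$, and $u_i=O(\varrho^5)$ for $k\le i<l$. For $k\le i\le l$,

$$\rho(z_i)\asymp\varrho,\qquad r(z_i)=r(z_k)+O(\varrho^5),\qquad\hat\zeta(z_i)\le o(1).$$

Moreover, $d_l=O(\varrho^5)$, $\hat\zeta(y_l)=O(\varrho^2)$, and $\theta(z_l)\le\theta(z_k)-c\varrho^2$. Finally, there are constants $A,c_1>0$ and $c_2\in\mathbb R$ such that

$$Y(z_l)=Y(z_k)+48(2\Lambda-J)+o(1),\tag{14}$$

$$\sqrt{(l-k)/A}=Y(z_l)-c_1J+c_2+o(1).\tag{15}$$

*Proof.* First run (2) on the smooth function $-\rho^6P(\phi)+K(r-1)\rho^{10}$, with $\phi$ continued over $(-1,2\pi+1)$. It is checked below that this is the true run up to time $l$. Define

$$\Pi(\phi)=\Big(\sqrt2\cos\frac{\phi-\pi}{4}\Big)^{192},\qquad H=Y/\Pi(\phi),\qquad H_0=H(z_k).$$

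Since $\Pi'/\Pi=-12P/P'$, (8) gives $\langle\nabla H,\nabla(\rho^6P)\rangle=0$. Also, $\Pi(0)=\Pi(2\pi)=1$ and $\Pi'(0)=-\Pi'(2\pi)=48$.

Consider the run for as long as $|H(z_i)-H_0|\le1$, $|r(z_i)-r(z_k)|\le\delta$, and $-\frac12\le\phi(z_i)\le2\pi+\frac12$. Inductively, $\rho\asymp\varrho$, $u_i=O(\varrho^5)$, and $\|d_i\|\le\beta^{i-k}\varrho^{5/2}+O(\varrho^5)$. If $\nabla\Psi=O(\varrho^{a-1})$ and $\nabla^2\Psi=O(\varrho^{a-2})$, Taylor's theorem gives

$$\Psi(z_{i+1})-\Psi(z_i)=s\langle\nabla\Psi,\nabla(\rho^6P)\rangle(z_i)+O\big(\varrho^{a+3}(\|d_i\|+\varrho^5)\big).\tag{16}$$

For $\Psi=\phi$ and $a=0$, the main term is $sP'(\phi)(1+\rho^2)^2/Y^2\asymp\varrho^4$, which dominates the error. Thus $\phi(z_i)$ increases, there are $O(\varrho^{-4})$ steps, and the errors in (16) sum to $O(\varrho^{a+4})$.

For $H$, with $a=-2$, and $r$, with $a=1$, the main term vanishes. Hence $H=H_0+O(\varrho^2)$ and $r=r(z_k)+O(\varrho^5)$. The assumed bounds therefore persist until $\phi$ passes $2\pi+\frac12$, so $l$ exists and $l-k\asymp\varrho^{-4}$.

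For $\theta$, with $a=1$, the main term is $-s\rho^6P'/|\xi_1|^2$, which gives the stated drift. Once $\phi\ge\pi$, the initial velocity has decayed and $d_i=O(\varrho^5)$. Together with $\nabla\hat\zeta=O(\varrho^{-3})$, this gives the claims about $\hat\zeta$, as well as $\hat\zeta(z_l)=O(\varrho^2)$.

To identify this run with the true one, note that $y_i-z_i=\beta^{i-k}(y_k-z_k)+O(\varrho^5)$. Linearizing $\phi$ gives

$$\phi(y_i)=\phi(z_i)+\beta^{i-k}\big(\phi(y_k)-\phi(z_k)\big)+O(\varrho^3)\ge\min\{\phi(y_k),\phi(z_k)\}-O(\varrho^3).$$

If $\phi(y_i)\le0$, the estimate on $H$ gives $\rho(y_i)=(1+o(1))\varrho$, so $\zeta(y_i)\ge7/2-o(1)>3$. If $\phi(y_i)>0$, the point is also past the gate, because $\Lambda>3$. Thus the two objectives have the same gradient at $y_i$ for $k\le i<l$.

At the two ends of the ramp,

$$\phi(z_k)=\frac{J-\Lambda+o(1)}{H_0},\qquad\phi(z_l)=2\pi-\frac{\Lambda+o(1)}{H_0}.$$

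Hence $Y(z_k)=H_0+48(J-\Lambda)+o(1)$ and $Y(z_l)=H_0+48\Lambda+o(1)$, which proves (14).

For the travel time, apply (16) with $a=-4$ to

$$\Psi(\phi)=\int_0^\phi\frac{H_0^2\Pi^2-2H_0\Pi}{sP'}.$$

The main term is $(1-2/Y)(1+r/Y)^2+O(\varrho^4)=1+o(\varrho^2)$. Summing, and using $P'(0)=P'(2\pi)$, gives

$$l-k=AH_0^2-A'H_0-\frac{JH_0}{sP'(0)}+o(H_0),\qquad A=\int_0^{2\pi}\frac{\Pi^2}{sP'},\quad A'=\int_0^{2\pi}\frac{2\Pi}{sP'}.$$

Taking square roots proves (15), with $c_1=1/(2AsP'(0))$. ∎

**Lemma 7 (Gate).** Suppose $m\ge l$ and $\hat\zeta(y_i)\le1$ for $l\le i\le m$. Then $m-l=O(\log(1/\varrho))$, $\sum_{i=l}^m\|u_i\|=O(\varrho^3)$, and

$$Y(z_{m+1})=Y(z_l)+o(1),\qquad\zeta(y_{m+1})\ge\frac hs\,\zeta(z_{m+1})-o(1).$$

If $\zeta(y_m)=1$, then $\zeta(z_{m+1})>J_0+1$.

*Proof.* Let $p=y_l$. By (14), $\rho(p)=(1+o(1))\varrho$. At points within $O(\varrho^3)$ of $p$ with $\zeta\le1$,

$$-\nabla f=(\tau+o(1))\rho^6\zeta^+\nabla\zeta+\rho^6P'\nabla\phi+O(\varrho^5)\nabla\rho+O(\varrho^6)\nabla r .$$

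In this ball, $\nabla\zeta=\rho^{-2}\cos\phi\,\nabla\phi+O(\varrho^{-1})\nabla\rho$, and the directions of $\nabla\phi$ and $\nabla\rho$ vary by $O(\varrho^2)$. Also, $\nabla Y(p)$ is orthogonal to $\nabla\phi(p)$ and has size $O(\varrho^{-3})$. For such a point $y_i$, it follows that

$$v_i:=-\langle\nabla\zeta(p),u_i\rangle=(1+o(1))\big(\tau\zeta(y_i)^++P'(0)\varrho^2\big),$$

$$\|u_i\|\le C\varrho^3v_i,\qquad\langle\nabla Y(p),u_i\rangle=O(\varrho^2).\tag{17}$$

For small $\delta$, the constant $C$ does not depend on the constant in the radius of the ball.

Put $V_i=\sum_{l\le j<i}v_j$. By (3),

$$z_i=p-s\sum_{l\le j<i}u_j+O(\varrho^5),\qquad y_i=p-\sum_{l\le j<i}h_{i-j}u_j+O(\varrho^5).$$

As long as $V_i\le2/h+2\tau$, these points lie within $O(\varrho^3)$ of $p$. Linearizing $\zeta$ or $Y$ at $p$ then has error $O(\varrho^2)$. In particular,

$$\zeta(z_i)=sV_i+O(\varrho^2),\qquad\zeta(y_i)\ge hV_i-O(\varrho^2).\tag{18}$$

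If $\zeta(y_i)\le1$, then $V_i\le2/h$ and $v_i\le2\tau$. By induction, (18) holds through time $m+1$.

Equations (17) and (18) give $v_i\ge cV_i$. Thus $V_i$ grows geometrically from $V_{l+1}\ge c\varrho^2$, which bounds $m-l$. The change in $Y$ is therefore $O(\varrho^2\log(1/\varrho))$. If $\zeta(y_m)=1$, then $\zeta(z_{m+1})\ge s\tau-o(1)>J_0+1$. The other claims follow directly from (17) and (18). ∎

**Selecting a run.** Fix $\delta$ small enough for the estimates used below, and then fix $\varrho_0\ll\delta$. For $\lambda\in I_0=[J_0,J_0+1]$, start at rest from the point with $r=1$, $\theta=0$, $\rho=\varrho_0$, and $\zeta=\lambda$. Every iterate depends continuously on $\lambda$.

Nested compact intervals $I_j$ and increasing times $k_j$, with $k_0=0$, are constructed so that:

- (a) for every $\lambda\in I_j$, the state at time $k_j$ is a launch state;
- (b) $J=\zeta(z_{k_j})$ takes both values $J_0$ and $J_0+1$ on $I_j$;
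- (c) $Y(z_{k_j})$ varies by at most $c_1+1$ on $I_j$.

These hold for $j=0$. Assume them for $j$. By (c), the values of $\varrho$ on $I_j$ are comparable. Let $m(\lambda)$ be the first time in the current lap at which $\hat\zeta(y_m)\ge1$. It is finite by Lemma 7, and lower semicontinuous in $\lambda$.

Choose $\lambda_-$ and $\lambda_+$ at which $J=J_0$ and $J=J_0+1$, respectively. By (14) and (15),

$$\sqrt{(l-k_j)/A}=Y(z_{k_j})-(48+c_1)J+\text{const}+o(1).$$

By (c), this quantity is larger at $\lambda_-$ than at $\lambda_+$ by at least $46$. Hence $l(\lambda_-)-l(\lambda_+)\ge c\varrho^{-2}$, and Lemma 7 gives $m(\lambda_+)<l(\lambda_-)$.

Moving from $\lambda_-$ toward $\lambda_+$, let $\lambda^*$ be the first parameter with $m(\lambda^*)\le m(\lambda_+)$. Put $m^*=m(\lambda^*)$ and $k_{j+1}=m^*+1$. At $\lambda^*$, one has $\hat\zeta(y_{m^*})=1$, since a strict inequality would persist at earlier parameters. Consequently, $\hat\zeta(y_i)\le1$ for $k_j\le i\le m^*$ at every parameter between $\lambda_-$ and $\lambda^*$.

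On this parameter interval, $\hat\zeta(z_{k_{j+1}})$ is continuous. It is at most $o(1)$ at $\lambda_-$ by Lemma 6, and it exceeds $J_0+1$ at $\lambda^*$ by Lemma 7. Choose a compact subinterval $I_{j+1}$ on which its range is exactly $[J_0,J_0+1]$. This gives (b).

On $I_{j+1}$, Lemma 6 forces $l\le m^*$, so Lemma 7 applies. It gives $\zeta(y_{k_{j+1}})\ge4-o(1)$, $d_{k_{j+1}}=O(\varrho^3)$, and $k_{j+1}-l=O(\log(1/\varrho))$. Equation (15) then yields

$$Y(z_{k_{j+1}})=\sqrt{(k_{j+1}-k_j)/A}+c_1\zeta(z_{k_j})-c_2+o(1),$$

which gives (c).

For (a), only the bounds on $\rho$ and $r$ remain. By (14) and Lemma 7, each lap increases $Y$ by an amount between $1$ and a fixed constant. The successive launch radii therefore satisfy

$$\varrho_j^2\asymp(\varrho_0^{-2}+j)^{-1}.\tag{19}$$

During lap $j$, the coordinate $r$ changes by $O(\varrho_j^3)$, and $\sum_j\varrho_j^3=O(\varrho_0)$. Since $\varrho_0\ll\delta$, both bounds persist. This completes the induction.

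Take $\lambda\in\bigcap_jI_j$. Along this run, $\rho\to0$, $d_k\to0$, and $r$ converges to a positive limit $R$. Lap $j$ contributes $O(\varrho_j^6)$ to $\sum\|u_k\|^2$, so $u\in\ell_2$. It changes $\theta$ by at most $-c\varrho_j^2+O(\varrho_j^3)$, so (19) gives $\theta(z_k)\to-\infty$. Since the increments of $\theta$ tend to zero,

$$\Omega=\{(Re^{\mathrm i\theta},0):\theta\in\mathbb R\}.\qquad∎$$

### C. Proof of Proposition 1

Let $X_k=(d_k,u_k)$, which tends to zero. Consider large $k$ with $y_k$ in a small neighborhood of $p$. By (3) and (4), $X_{k+1}=\mathsf MX_k+o(\|X_k\|)$, where the relative error can be made arbitrarily small by shrinking the neighborhood. On the eigenspace of $\nabla^2f(p)$ with eigenvalue $\lambda$, the matrix $\mathsf M$ acts as

$$\begin{bmatrix}\beta&-\alpha\\ \lambda\nu&1-\lambda h_1\end{bmatrix}.$$

Its characteristic polynomial equals $\alpha\lambda$ at $1$, and vanishes at $-1$ only when $\lambda=\lambda^\flat$. Nonreal roots on the unit circle would require both $\lambda>0$ and determinant $\beta-\alpha\gamma\lambda=1$, which is impossible.

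Use superscripts $0$ and $1$ for components in the kernel and range of the Hessian. On the range, $\mathsf M$ has no eigenvalue of modulus one. Splitting into stable and unstable subspaces gives a quadratic form $\mathcal Q$, possibly indefinite, with $\mathcal Q(\mathsf MX^1)-\mathcal Q(X^1)\le-\|X^1\|^2$. Moreover,

$$f(z_{k+1})-f(z_k)=-s\|u_k^0\|^2+O(\|X_k^1\|^2)+o(\|X_k\|^2),\qquad\|d_{k+1}^0\|^2\le\beta\|d_k^0\|^2+s\alpha\|u_k^0\|^2 .$$

For large $C_2$ and a small enough neighborhood, the quantity

$$W_k=f(z_k)-f(p)+\frac{\|d_k^0\|^2}{2\alpha}+C_2\mathcal Q(X_k^1)$$

therefore satisfies $W_k-W_{k+1}\ge c\|X_k\|^2$.

The rest follows the length argument of [3]. The subanalytic Łojasiewicz inequality [15] states that $|f-f(p)|^\vartheta\le C\|\nabla f\|$ near $p$, for some $\vartheta\in[\frac12,1)$. It gives $|W_k|^\vartheta+|W_{k+1}|^\vartheta\le C\|X_k\|$. With $\varphi(W)=\operatorname{sgn}(W)|W|^{1-\vartheta}$, it follows that

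$$\|X_k\|\le C\big(\varphi(W_k)-\varphi(W_{k+1})\big).$$

Since $W_k\to0$ along visits to the neighborhood, the length of a visit tends to zero with its starting time. As $p$ is a cluster point, $x_k\to p$. ∎
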